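# Secure computation of vector linear functions over trees: capacity and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure network function computation over multi-edge trees, where the target and security functions are vector linear and a wiretapper reads any $r$ edges. Without security, the computing capacity of a tree is a cut-set bound. Xu, Chen and Ge showed that cut-set bounds also give the secure capacity of a three-layer tree with one relay. We ask whether deeper trees remain this simple. When the security function is a function of the target function, we determine the secure capacity of every multi-edge tree. Without this assumption, one more layer makes the problem undecidable. Over each prime field, we turn any finite system of noncommutative polynomial equations into an instance on a four-layer tree with two edges between adjacent nodes. Its secure and non-secure capacities are equal if and only if the system has approximate matrix solutions in the rank metric. This equivalence covers nonlinear codes. Consequently, no algorithm decides whether security reduces the capacity. This remains true if the security function is scalar, and also if instead the security level and the number of relays are fixed at suitable constants. On the same family of trees, linear codes can be strictly suboptimal.

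**Index Terms:** Secure network function computation; multi-edge tree; vector linear function; capacity; undecidability.

## I. Introduction

In network function computation, a sink must compute a target function $f$ of messages generated at several sources. The computing capacity is unknown for general networks. Multi-edge trees are the main exception: for them, a cut-set bound is tight for every target function [2], [3].

In the secure version of the problem, a wiretapper reads any $r$ edges and must learn nothing about a security function $g$. Guang, Bai and Yeung [4], [5] bounded the secure capacity when $f$ is the sum and $g$ is the identity or the sum. Xu, Ge and Liu [6] obtained a tight bound for the sum over multi-edge trees. Xu, Chen and Ge [1] allowed both functions to be vector linear. They proved two cut-set bounds, determined the capacity of a *branch* (a three-layer tree with one relay), and combined branch codes into codes for three-layer trees. Zhou and Fu [7] later gave an upper bound for arbitrary functions and further linear constructions.

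The last example of [1] shows that a code can be secure on a tree although it is insecure on each branch. So security couples parts of a tree that are independent for the purpose of computing. This suggests a question: *how complicated can this coupling be, and is a tree still an easy network once a linear function has to be hidden?*

Hardness is known for general networks. Linear codes can be insufficient [9], secure transmission can simulate multi-session network coding [10], [11], and solvability is undecidable [12]. Those constructions place their constraints in the wiring of the network and the demands of its receivers. A tree has one receiver and one route from each source, so they do not apply to it.

Our contributions are as follows.

1. If $g$ is a function of $f$, we determine the secure capacity of every multi-edge tree, over every finite field and at every security level (Theorem 1). Linear codes attain it.
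2. For general $g$, we consider a branch with one extra layer of relays and two edges between adjacent nodes. Over every prime field, the capacity problem for these trees contains the problem of approximately solving matrix equations (Theorem 2). Hence it is undecidable whether the secure capacity equals the non-secure one (Theorem 3). This holds for scalar $g$ when the security level may grow, and for a fixed security level when the rank of $g$ may grow.
3. On these trees, over every prime field, linear codes can fall short of the capacity even for scalar $g$ (Theorem 4). With more parallel edges, the upper bounds of [1] can exceed the capacity by an arbitrarily large factor (Example 1).

The mechanism is that a wiretapper who reads all lower relays but one acquires side information about the value held by the top relay. A single security function can prescribe a different secret for each choice of the omitted relay. The top relay must meet all these requirements at once.

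Several ingredients come from earlier work. Viewing the messages, given a transmission, as a coset of a code is familiar from index coding [15], [16]. Encoding equations by rank conditions goes back to von Staudt. Kühne and Yashfe [13] used Kharlampovich's group to prove that almost multilinear representability of matroids is undecidable, and Yashfe [14] extended this to limits of entropy functions. We use that group in the same way. To handle nonlinear codes we use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [17], [18].

*Organization.* Section II gives the model and the results that we cite. Section III proves the capacity formula. Section IV reduces coding on four-layer trees to a splitting problem at one node, and Section V encodes entropy constraints in that problem. Section VI proves Theorems 2–4. Section VII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The column space of $\mathbf F$ is $\langle\mathbf F\rangle$. Entropies are measured in symbols of the source field.

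## II. System model and related results

### A. The model

We use the model of [1]. Each of the $s$ sources has a message uniform on $\mathbb F_q^\ell$ and a key uniform on some finite set. All messages and keys are independent, and relays have no randomness of their own. The messages are the columns of $M\in\mathbb F_q^{\ell\times s}$. The target and security functions are $f(M)=M\mathbf F$ and $g(M)=M\mathbf G$, with $\mathbf F,\mathbf G\ne\mathbf 0$.

In an $(\ell,n)$ code, each edge $e$ carries $Y_e\in\mathbb F_q^n$, a function of what its tail holds or receives. The code is *admissible* if the sink $\gamma$ recovers $f(M)$ with zero error and
$$I(g(M);Y_W)=0\quad\text{for every set $W$ of at most $r$ edges.}$$
The secure computing capacity $\widehat{\mathcal C}$ is the supremum of $\ell/n$ over admissible codes, or $0$ if there are none. A code is *linear* if its keys are vectors over $\mathbb F_q$ and its encoding functions are $\mathbb F_q$-linear. The supremum over linear codes is $\widehat{\mathcal C}_{\rm lin}$.

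In a *multi-edge tree*, all $\alpha_v$ outgoing edges of a node $v\neq\gamma$ go to the same node. We call this set $\mathrm{Out}(v)$ a *bundle*. The leaves are the sources. Let $S_v$ be the set of sources in the subtree of $v$. Obtain $\mathbf F_{S_v}$ from $\mathbf F$ by setting the rows outside $S_v$ to zero, and let $\rho_v=\mathrm{Rank}(\mathbf F_{S_v})$.

**Lemma 1.** *In an admissible code, $Y_{\mathrm{Out}(v)}$ determines $M\mathbf F_{S_v}$.*

*Proof:* The value $Y_{\mathrm{Out}(v)}$ depends only on the messages and keys in $S_v$. Set all other messages to zero and fix the other keys. The sink then outputs $M\mathbf F_{S_v}$, and its input is a function of $Y_{\mathrm{Out}(v)}$. ∎

Thus $\widehat{\mathcal C}\le\min_{v:\rho_v>0}\alpha_v/\rho_v$. The right side is the non-secure computing capacity [2], [3].

### B. Results used in Section VI

For random variables $A,B$ in a finite abelian group, the Ruzsa distance is
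$$\mathrm d[A;B]=H(\tilde A-\tilde B)-\tfrac12H(A)-\tfrac12H(B),$$
where $\tilde A,\tilde B$ are independent copies of $A,B$.

**Fact 1** (entropic Balog–Szemerédi–Gowers lemma [17, Lemma A.2]). *For jointly distributed $A,B$ and $S=A+B$,*
$$\sum_s\Pr(S=s)\,\mathrm d[(A|S=s);(B|S=s)]\le3I(A;B)+2H(S)-H(A)-H(B).$$

**Fact 2** (polynomial Freiman–Ruzsa theorem [18, Theorem 1.3]). *For each prime $p$ there is a constant $c_p$ with the following property. For random variables $A,B$ in any finite vector space over $\mathbb F_p$, there is a random variable $U$, uniform on a subspace, with $\mathrm d[A;U]\le c_p\,\mathrm d[A;B]$.*

**Fact 3** (Kharlampovich [19]). *There is a finitely presented solvable group with undecidable word problem.*

**Fact 4** ([16, Section 6]). *There is a homogeneous linear inequality in the dimensions of sums of seven subspaces that holds over all finite fields of odd characteristic and fails for the rank function of the Fano matroid. There is another that holds in characteristic two and fails for the non-Fano matroid.*

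## III. Capacity when the security function is determined by the target function

An *antichain* is a set $A$ of non-sink nodes for which the sets $S_v$, $v\in A$, are pairwise disjoint. Put $S_A=\bigcup_{v\in A}S_v$ and
$$\alpha(A)=\sum_{v\in A}\alpha_v,\qquad \tau(A)=\dim\{\mathbf g\in\langle\mathbf G\rangle:\mathrm{supp}(\mathbf g)\subseteq S_A\}.$$

**Theorem 1.** *If $\langle\mathbf G\rangle\subseteq\langle\mathbf F\rangle$, then for every multi-edge tree, every $q$ and every $r$,*
$$\widehat{\mathcal C}=\widehat{\mathcal C}_{\rm lin}=\min\left\{\min_{v:\rho_v>0}\frac{\alpha_v}{\rho_v},\ \min_{A:\tau(A)>0}\frac{(\alpha(A)-r)^+}{\tau(A)}\right\},\tag{1}$$
*where $A$ ranges over antichains.*

The second term does not depend on $\mathbf F$. The converse is a case of the bounds in [1]. The code uses generic coefficients, as in the single-source problem [8], and its analysis is a generic-rank argument in the style of [20].

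*Proof:* **Converse.** If $\mathbf g=\mathbf F\boldsymbol\lambda$ is supported on $S_A$, then $\mathbf g=\sum_{v\in A}\mathbf F_{S_v}\boldsymbol\lambda$. By Lemma 1, the $\alpha(A)$ edges leaving $A$ determine $\ell\tau(A)$ independent uniform symbols of $g(M)$. Any $\min\{r,\alpha(A)\}$ of these edges are independent of those symbols. Hence $\ell\tau(A)\le n(\alpha(A)-r)^+$. The first term of (1) was obtained after Lemma 1.

**Construction.** Assume that the right side of (1) is positive, and write it as $\ell/n$. We work over a large extension field $\mathbb K$ of $\mathbb F_q$. A linear code over $\mathbb K$ is a linear code over $\mathbb F_q$ with the same rate.

Put $\beta_v=\alpha_v$ for a source. For a relay, put $\beta_v=\min\{\alpha_v,\sum_c\beta_c\}$, where $c$ ranges over the children of $v$. By induction, there is an antichain $A_v$ with $S_{A_v}=S_v$ and $\alpha(A_v)=\beta_v$. Since $\rho_v\le\sum_c\rho_c$, induction also gives $\ell\rho_v\le n\beta_v$.

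Give each source $v$ a key of $n\alpha_v$ symbols, and consider linear forms in all message and key symbols. Let $U_v$ and $\mathcal G$ be the spans of the entries of $M\mathbf F_{S_v}$ and $M\mathbf G$. From the leaves upward, choose spaces $E_v\supseteq U_v$ of dimension $n\beta_v$. For a source, $E_v$ consists of forms in its own symbols. For a relay, $E_v\subseteq\bigoplus_cE_c$, which is possible because $U_v\subseteq\bigoplus_cU_c$.

Each edge leaving $v$ carries $n$ forms drawn independently and uniformly from $E_v$. Consider the following property.

$(\ast)$ Let $e$ be a form sent by $v$, let $I$ be a set of other transmitted forms, and let $\mathcal D\in\{0,\mathcal G\}$. If $e\in\mathcal D+\mathrm{Span}(I)$, then $E_v\subseteq\mathcal D+\mathrm{Span}(I)$.

Each instance of $(\ast)$ fails with probability at most $1/|\mathbb K|$, and the number of instances does not depend on $\mathbb K$. So we may fix a choice for which $(\ast)$ holds.

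**Decodability.** The $n\alpha_v\ge\dim E_v$ forms sent by $v$ span $E_v$. Otherwise one of them would lie in the span of the others, contradicting $(\ast)$ with $\mathcal D=0$. Thus every relay can compute its outputs, and the sink recovers $M\mathbf F$.

**Security.** It suffices to show that the span of any $nr$ or fewer transmitted forms meets $\mathcal G$ only in zero. Suppose otherwise, and take a minimal set $I$ with $\mathrm{Span}(I)\cap\mathcal G\ne0$, so that $|I|\le nr$. By minimality, each $e\in I$ lies in $\mathcal G+\mathrm{Span}(I\setminus\{e\})$. By $(\ast)$, we have $E_v\subseteq\mathcal G+\mathrm{Span}(I)$ for every node $v$ that sends a form in $I$.

Let $A_0$ consist of those senders that have no other sender above them. Put $A=\bigcup_{v\in A_0}A_v$ and $E=\bigoplus_{v\in A_0}E_v$. All forms in $I$ and in $E$ involve only sources in $S_A$. Hence $\tau(A)>0$ and $\dim(E\cap\mathcal G)\le\ell\tau(A)$. Since $\dim E=n\alpha(A)$,
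$$n\alpha(A)-\ell\tau(A)\le\dim\frac{E+\mathcal G}{\mathcal G}\le\dim\frac{\mathrm{Span}(I)+\mathcal G}{\mathcal G}\le|I|-1<nr.$$
This contradicts the choice of $\ell/n$. ∎

## IV. Four-layer trees and splittings

The tree $\mathcal T(N,V,\alpha)$ has a top relay $v_0$ joined to the sink, lower relays $v_1,\dots,v_N$ joined to $v_0$, and $V$ sources joined to each lower relay. Every bundle has $\alpha$ edges. We call the subtree of $v_j$, together with $\mathrm{Out}(v_j)$, *cluster $j$*. On this tree we always take
$$r=\alpha N-1.$$

**Definition 1.** A *pattern* of width $t$ is a list of pairs $(K_j,\mathbf P_j)$, $j\in[N]$, where $K_j$ is a subspace of $\mathbb F_q^D$ and $\mathbf P_j\in\mathbb F_q^{D\times t}$, such that:

- **(P1)** $\bigcap_jK_j=0$.
- **(P2)** For every nonzero $\mathbf c\in\mathbb F_q^t$, we have $\mathbf P_j\mathbf c\notin K_j$ for all $j$, and $(\mathbf P_i-\mathbf P_j)\mathbf c\notin K_i+K_j$ for all $i\ne j$.

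For $X\in\mathbb F_q^{\ell\times D}$, we call $X\mathbf P_j$ the $j$th *secret*, and $XK_j=(X\boldsymbol\lambda:\boldsymbol\lambda\in K_j)$ the $j$th *side information*.

A pattern defines functions on $\mathcal T(N,V,\alpha)$ whenever $V\ge\max_j\operatorname{codim}K_j$. Choose $\mathbf F_j\in\mathbb F_q^{V\times D}$ with kernel $K_j$. Let $M^{(j)}$ be the message matrix of cluster $j$, and put
$$X_j=M^{(j)}\mathbf F_j,\qquad f(M)=X=\sum_jX_j,\qquad g(M)=\sum_jX_j\mathbf P_j.\tag{2}$$
By (P1) and (P2), $\mathrm{Rank}(\mathbf F)=D$ and $\mathrm{Rank}(\mathbf G)=t$. The non-secure capacity is $\alpha/D$.

**Definition 2.** An $(\ell,n)$ *splitting* of a pattern consists of a uniform $X\in\mathbb F_q^{\ell\times D}$ and random *shares* $Y_1,\dots,Y_\alpha\in\mathbb F_q^n$ that together determine $X$ and satisfy
$$H(X\mathbf P_j\mid XK_j,Y_{-i})=t\ell\qquad(j\in[N],\ i\in[\alpha]).\tag{3}$$
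Here $Y_{-i}$ denotes all shares except $Y_i$. The splitting is *linear* if $(X,Y_1,\dots,Y_\alpha)$ is uniform on a subspace.

**Lemma 2.** *In an admissible $(\ell,n)$ code for (2), $X=f(M)$ and the messages on $\mathrm{Out}(v_0)$ form a splitting. It is linear if the code is linear.*

*Proof:* Only (3) needs checking. Let $W$ consist of the bundles $\mathrm{Out}(v_{j'})$ for $j'\in[N]\setminus\{j\}$, and all edges of $\mathrm{Out}(v_0)$ except the $i$th. Then $|W|=r$. By Lemma 1, $Y_W$ determines $\Xi=(X_{j'})_{j'\ne j}$. Both $XK_j$ and $X\mathbf P_j-g(M)$ are functions of $\Xi$. Therefore
$$H(X\mathbf P_j\mid XK_j,Y_{-i})\ge H(g(M)\mid\Xi,Y_{-i})\ge H(g(M)\mid Y_W)=t\ell.\qquad∎$$

**Lemma 3.** *Suppose that the shares of an $(\ell,n)$ splitting are functions of $X$ and an independent key $\kappa$, uniform on a finite abelian group $\Gamma$. Put $\lambda=\lceil\log_q|\Gamma|\rceil$. If*
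$$((\alpha-1)V+1)\ell+\alpha\lambda\le n,\tag{4}$$
*then (2) has an admissible $(\ell,n)$ code. The code is linear if $\Gamma$ is an $\mathbb F_q$-space and the shares are linear in $(X,\kappa)$.*

*Proof:* **Construction.** To send a vector *with pads* over a bundle, send independent uniform pads on $\alpha-1$ edges, and send the vector plus their sum on the last edge. Any $\alpha-1$ of these edges are independent of the vector.

The first source of cluster $j$ draws a uniform $\kappa_j\in\Gamma$, written as $\lambda$ field symbols. It also draws a list $\pi_j$ of $\alpha-1$ pads, each of length $V\ell+\lambda$. Every source sends its message with fresh pads, and the first source includes $(\kappa_j,\pi_j)$ in the vector that it sends. This fits by (4). Relay $v_j$ sends $(M^{(j)},\kappa_j)$ with the pads $\pi_j$. Relay $v_0$ computes $X$ and $\kappa=\sum_j\kappa_j$ and sends the shares. The sink recovers $X$.

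**Security.** Fix $W$ with $|W|\le r$. Call a cluster *intact* if none of its bundles is contained in $W$. In an intact cluster $j$, the observations on the source bundles are independent of $(M^{(j)},\kappa_j,\pi_j)$. The observations on $\mathrm{Out}(v_j)$ are a function of this triple and are independent of $(M^{(j)},\kappa_j)$. So the whole view in that cluster is independent of $(M^{(j)},\kappa_j)$.

Since $|W|<\alpha N$, some cluster is intact. If $\mathrm{Out}(v_0)\subseteq W$, at least two are intact. Let $J$ consist of two intact clusters in that case, and of one otherwise. Fix all messages and keys outside $J$.

The view inside the clusters of $J$ is independent of $(M^{(j)},\kappa_j)_{j\in J}$, and these variables determine $g(M)$ and the shares. The key $\kappa$ is uniform and independent of the messages. It therefore suffices to show that $g(M)$ is uniform and independent of the observed shares.

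If $J=\{j\}$, then $X_j$ is uniform on the matrices that annihilate $K_j$. Thus $(X,\kappa)$ is distributed as in the splitting, conditioned on a value of $XK_j$. Also, $g(M)$ equals $X\mathbf P_j$ plus a constant. At most $\alpha-1$ shares are observed, so (3) applies.

If $J=\{i,j\}$, the shares are functions of $X_i+X_j$ and $\kappa$. We show that $X_i\mathbf P_i+X_j\mathbf P_j$ is uniform and independent of $X_i+X_j$. Otherwise there are $\mathbf c\ne\mathbf 0$ and $\boldsymbol\lambda$ with
$$\mathbf F_i(\mathbf P_i\mathbf c-\boldsymbol\lambda)=\mathbf F_j(\mathbf P_j\mathbf c-\boldsymbol\lambda)=\mathbf 0.$$
This gives $(\mathbf P_i-\mathbf P_j)\mathbf c\in K_i+K_j$, contrary to (P2). ∎

Every pattern gives positive capacity: send $X$ with pads and take $n$ large enough for (4).

**Example 1.** Let $D=N=V=\alpha\ge2$ and $t=1$. Let $\mathbf P_j$ be the $j$th unit vector, and let $K_j$ be spanned by the first $j-1$ unit vectors. For $D=2$, this is $f=(m_1,m_2+m_3)$ and $g=m_1+m_3$, with $m_1,m_2$ in the first cluster.

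Summing (3) over $j$ gives $H(X\mid Y_{-i})=D\ell$. The remaining share must supply all of this, so $n\ge D\ell$ and
$$0<\widehat{\mathcal C}\le1/D.$$
The non-secure bound is $1$. For scalar $g$, every term in the two secure bounds [1, Theorems 5 and 6] is an integer, and it is positive because the capacity is. So all three bounds exceed the capacity by a factor of at least $D$.

## V. Encoding entropy constraints

From now on $q=p$ is prime and $\alpha=2$. A *block* is an element of $\mathbb F_p^{\ell\times t}$, and $L=t\ell$.

**Definition 3.** A *specification* of width $t$ has block variables $x=(x_1,\dots,x_k)$, a family $\mathcal B$ of pairwise disjoint subsets of $[k]$, and finitely many pairs $(\mathbf Q_\nu,a_\nu)$. Each $\mathbf Q_\nu$ is a matrix with $kt$ rows, and each $a_\nu$ is an integer with $0\le a_\nu\le k$.

An *$\epsilon$-realization* consists, for some $\ell$, of a random $x$ and a finite random variable $\Theta$ such that
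$$H(x_B\mid\Theta)=|B|L\quad(B\in\mathcal B),\qquad H(x\mathbf Q_\nu\mid\Theta)\le(a_\nu+\epsilon)L\quad\text{for all }\nu.\tag{5}$$
It is *linear* if $\Theta$ is constant and $x$ is uniform on an $\mathbb F_p$-subspace.

**Proposition 1.** *From a specification of width $t$ one can compute a pattern of width $t$ and an integer $V$, with $N$ depending only on $k$, $\mathcal B$ and the $a_\nu$, such that the following hold on $\mathcal T(N,V,2)$.*

*(a) If $\widehat{\mathcal C}=2/D$, there are $\epsilon$-realizations for all $\epsilon>0$. If $\widehat{\mathcal C}_{\rm lin}=2/D$, there are linear ones.*

*(b) If there are linear $\epsilon$-realizations for all $\epsilon>0$, then $\widehat{\mathcal C}_{\rm lin}=2/D$.*

*(c) Suppose that $t=1$ and that every $\mathbf Q_\nu$ selects a subset of the variables. If the same specification has a linear $0$-realization with $\ell=1$ over some prime field $\mathbb F_{p'}$, then $\widehat{\mathcal C}=2/D$.*

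*Proof:* **Construction.** Put
$$m=k+\sum_\nu(k-a_\nu),\qquad \mu=9m+4,\qquad h=m+3\mu+3,\qquad D=2ht.$$
Divide $\{k+1,\dots,m\}$ into sets $J_\nu$ of sizes $k-a_\nu$. The $2h$ blocks of $X$ form two parts.

- The *core* has $2m$ blocks: $\bar x=(x_1,\dots,x_m)$, $y=(y_1,\dots,y_{m-k})$ and $z=(z_1,\dots,z_k)$. We keep the name $x$ for $(x_1,\dots,x_k)$.
- The *filler* $o$ has $3\mu+3$ pairs of blocks: three pairs $(w_i,w_i')$, and three groups $o_1,o_2,o_3$ of $\mu$ pairs each.

The pattern is the following list, in this order. Within each chain, the secrets are listed by increasing index.

| Type | Secret | Side information |
|---|---|---|
| 0 | $w_i$, $i\in[3]$ | the two groups $o_{i'}$ with $i'\ne i$ |
| 1 | $y_i$, $i\in[m-k]$ | $o,\ y_1,\dots,y_{i-1}$ |
| 2 | $x_e$, $e\in B\in\mathcal B$ | $o,\ y,\ (x_{e'}:e'\in B,\ e'<e)$ |
| 3 | $x_e$, $e\in J_\nu$ | $o,\ y,\ x\mathbf Q_\nu,\ (x_{e'}:e'\in J_\nu,\ e'<e)$ |

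Thus $N=3+2(m-k)+\sum_{B\in\mathcal B}|B|$. The entries of type 0 give (P1). Each secret is a block that occurs neither in its own side information nor anywhere in an earlier entry. Looking at that block gives (P2).

Every side information contains at least $4\mu$ blocks of the filler, so we may take $V=(2m+2\mu+6)t$. Since $(V+1)\ell\le(h-8m)L$, condition (4) holds whenever
$$n\ge hL\quad\text{and}\quad\lambda\le4mL.\tag{6}$$
Note also that $\ell/n\to2/D$ is equivalent to $n/L\to h$.

**Proof of (a).** By Lemma 2, there is a splitting with $2n\le(2h+\epsilon)L$. The shares determine $X$, so $H(Y_1,Y_2\mid X)\le\epsilon L$. Also,
$$H(Y_1\mid o)+H(Y_2\mid o)\ge H(X\mid o)=2mL.$$
Choose $i$ with $H(Y_i\mid o)\ge mL$. Then
$$H(X\mid Y_i,o)=H(X\mid o)+H(Y_i\mid X)-H(Y_i\mid o)\le(m+\epsilon)L.$$

Put $\Theta=(Y_i,o,y)$. With two shares, (3) applies to each single share. The entries of type 1 give $H(y\mid Y_i,o)=(m-k)L$, and hence
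$$H(\bar x\mid\Theta)\le(k+\epsilon)L.$$
The entries of type 2 give $H(x_B\mid\Theta)=|B|L$. Those of type 3 give $H(x_{J_\nu}\mid x\mathbf Q_\nu,\Theta)=(k-a_\nu)L$. Subtracting this from the last display gives $H(x\mathbf Q_\nu\mid\Theta)\le(a_\nu+\epsilon)L$, which proves (5).

For a linear code, $(x,\Theta)$ is uniform on a subspace. Conditioning on $\Theta=0$ then gives a linear realization with the same entropies.

**Proof of (b).** We first build shares with small leakage and then remove the leakage.

*Step 1: a subspace.* In a linear $\epsilon$-realization, write $x$ as a linear image of a uniform $\xi\in\mathbb F_p^{kL}$. The kernel of $\xi\mapsto x\mathbf Q_\nu$ has dimension at least $(k-a_\nu-\epsilon)L$. Define $x_{J_\nu}$ as a linear function of $\xi$ with the largest possible rank on that kernel. Then
$$H(x_{J_\nu}\mid x\mathbf Q_\nu)\ge(|J_\nu|-\epsilon)L.$$

Enlarge the image of $\xi\mapsto\bar x$ to a subspace $C\subseteq\mathbb F_p^{mL}$ of dimension exactly $kL$. For linear maps $\varphi,\psi$ of a uniform element of $C$, we have $H(\varphi\mid\psi)=\dim\varphi(C\cap\ker\psi)$. This does not decrease when $C$ grows. Hence, for $\bar x$ uniform on any coset of $C$, each secret of type 2 or 3 has entropy at least $(1-\epsilon)L$ given the part of its side information that comes from $\bar x$.

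*Step 2: two shares.* Now let $X$ be uniform. Change coordinates linearly from $\bar x$ to $(\eta,\eta')\in\mathbb F_p^{kL}\times\mathbb F_p^{(m-k)L}$, so that $C=\{\eta'=0\}$. Split the core as
$$Y_1=(\eta',\ z),\qquad Y_2=(\eta'+y,\ \eta+z).\tag{7}$$
For each filler pair $(w,w')$, append $w'$ to $Y_1$ and $w+w'$ to $Y_2$.

Each share has length $hL$, and together they determine $X$. The entries of type 0 satisfy (3). Given either share and $o$, the vector $y$ is uniform. Given $y$ as well, $\bar x$ is uniform on a coset of $C$. Therefore
$$I(X\mathbf P_j;Y_i\mid XK_j)\le\epsilon L\quad\text{for all }i,j.\tag{8}$$

*Step 3: perfect security.* Let $\Lambda_i,\mathcal K_j,\mathcal P_j$ be the spaces of linear forms in $X$ spanned by $Y_i$, $XK_j$ and $X\mathbf P_j$. The left side of (8) equals
$$\dim\big(\Lambda_i\cap(\mathcal K_j+\mathcal P_j)\big)-\dim(\Lambda_i\cap\mathcal K_j).$$
Let $\Lambda_{ij}$ be the sum of $\Lambda_i\cap\mathcal K_j$ and a complement of $\Lambda_i\cap(\mathcal K_j+\mathcal P_j)$ in $\Lambda_i$. It has codimension at most $\epsilon L$ in $\Lambda_i$, and it meets $\mathcal K_j+\mathcal P_j$ only inside $\mathcal K_j$.

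In share $i$, keep only a basis of $\bigcap_j\Lambda_{ij}$. This makes every leakage in (8) zero. At most $2N\epsilon L$ further forms are needed to recover $X$. Send them with pads, using a new key of that length.

The result is a splitting with $n=\lfloor(h+2N\epsilon)L\rfloor$ and $\lambda\le2N\epsilon L$, and its shares are linear in $X$ and the key. For small $\epsilon$ it satisfies (6). Apply Lemma 3 and let $\epsilon\to0$.

**Proof of (c).** Here $L=\ell$. Put $A=p^\ell$, and let $A'=(p')^{\ell'}$ be the least power of $p'$ with $A'\ge A$. Take $\ell'$ independent copies of the given realization. Step 1 and (7), applied over $\mathbb F_{p'}$ with $\epsilon=0$, split a uniform core $X'\in(\mathbb F_{p'}^{\ell'})^{2m}$ into shares $Y_1',Y_2'$ of $m\ell'$ symbols each. Each share perfectly hides the secrets of types 1–3, given their side information in the core.

We generate $X'$ from the actual core one block at a time. Identify a block $X_{[e]}$ with an integer in $\{0,\dots,A-1\}$. Draw $\kappa_e$ uniformly from $\{0,\dots,A'-1\}$, and put
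$$X'_{[e]}=\left\lfloor\frac{A'X_{[e]}+\kappa_e}{A}\right\rfloor.$$
The numerator is uniform on $\{0,\dots,AA'-1\}$, so $X'_{[e]}$ is uniform on $A'$ values. Since $A\le A'$, it leaves at most two consecutive possibilities for $X_{[e]}$. Thus $X'_{[e]}$ and the parity of $X_{[e]}$ determine $X_{[e]}$.

Send $Y'_1,Y'_2$, written as strings over $\mathbb F_p$. Send the $2m$ parities with pads, and split the filler as before. Given $X'$, the core blocks are independent, and $X_{[e]}$ depends only on $X'_{[e]}$. Every side information is a set of blocks that excludes its secret. So the independence of a secret from its side information and one share passes from $X'$ to $X$, and (3) holds.

The key group is $\mathbb Z_{A'}^{2m}\times\mathbb F_p^{2m}$. We have $\lambda=2m\ell+O(1)$ and $h\ell\le n\le h\ell+O(1)$. For large $\ell$, condition (6) holds. Apply Lemma 3 and let $\ell\to\infty$. ∎

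## VI. Matrix equations, undecidability and nonlinear codes

### A. Capacity and matrix equations

A *system of width $t$* is a finite set of polynomial equations in noncommuting unknowns, with coefficients in the matrix ring $\mathbb F_p^{t\times t}$. The unknowns need not commute with the coefficients. We substitute for the unknowns $\mathbb F_p$-linear operators on the space of blocks $\mathbb F_p^{\ell\times t}$. Operators act on the right, and a coefficient $\mathbf A$ acts by $b\mapsto b\mathbf A$. For $t=1$, we are simply substituting $\ell\times\ell$ matrices.

The system is *approximately solvable* if, for every $\epsilon>0$, there are $\ell$ and a substitution under which the two sides of each equation differ by an operator of rank at most $\epsilon L$.

By naming all intermediate results, we can put any system in *normal form*, with unknowns $T_1,\dots,T_u$ and equations
$$T_i=\mathbf A,\qquad T_i+T_j=T_l,\qquad T_iT_j=T_l.\tag{9}$$
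This preserves approximate solvability, because rank is subadditive and does not increase under multiplication. The *shape* of a normal form is its list of equations with the matrices $\mathbf A$ erased.

**Theorem 2.** *Let $p$ be prime. From a system of width $t$ in normal form, one can compute $N,V$ and matrices $\mathbf F,\mathbf G$ over $\mathbb F_p$, where $\mathrm{Rank}(\mathbf G)=t$ and $N$ depends only on the shape. On $\mathcal T(N,V,2)$ with $r=2N-1$, the following are equivalent:*

1. *$\widehat{\mathcal C}$ equals the non-secure capacity $2/\mathrm{Rank}(\mathbf F)$.*
2. *$\widehat{\mathcal C}_{\rm lin}=2/\mathrm{Rank}(\mathbf F)$.*
3. *The system is approximately solvable.*

*Proof:* Take tuples of blocks $\mathbf b=(b_0,\dots,b_u)$ and $\mathbf c=(c_0,\dots,c_u)$. Put $Z=(\mathbf b,\mathbf c)$, and take a second set of variables $Z'=(\mathbf b',\mathbf c')$. The specification has the single set $B$ consisting of $b_0,c_0,b_0',c_0'$. Its upper bounds, in units of $L$, are $H(Z+Z')\le2$ and the following, imposed on both $Z$ and $Z'$:

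- $H(\mathbf b)\le1$, $H(\mathbf c)\le1$ and $H(\mathbf b+\mathbf c)\le1$.
- $H(b_i-b_0\mathbf A)\le0$ for each equation $T_i=\mathbf A$.
- $H(b_i+b_j-b_l)\le0$ for each equation $T_i+T_j=T_l$.
- $H(c_0-b_i,\ c_j-b_l)\le1$ for each equation $T_iT_j=T_l$.

Apply Proposition 1. The resulting $N$ depends only on the shape. Clearly 2) implies 1).

**3) implies 2).** Take an approximate solution with errors of rank at most $\epsilon L$. Let $b_0,c_0,b_0',c_0'$ be independent and uniform. Put $b_i=b_0T_i$ and $c_i=c_0T_i$, and likewise for $Z'$. For a product equation,
$$c_j-b_l=(c_0-b_i)T_j+b_0(T_iT_j-T_l).$$
The other bounds are immediate, so this is a linear $\epsilon$-realization. Apply Proposition 1(b).

**1) implies 3).** By Proposition 1(a), there is an $\epsilon$-realization $(Z,Z',\Theta)$ for every $\epsilon>0$. Implied constants below depend only on $p$ and the system.

*Step 1: a defect.* For any distribution of $Z$, define
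$$\begin{aligned}\Delta(Z)={}&[2L-H(b_0,c_0)]+H(\mathbf b\mid b_0)+H(\mathbf c\mid c_0)+H(\mathbf b+\mathbf c\mid b_0+c_0)\\&+\sum H(b_i-b_0\mathbf A)+\sum H(b_i+b_j-b_l)+\sum H(c_j-b_l\mid c_0-b_i).\end{aligned}$$
The sums run over the three kinds of equations in (9). Every term is nonnegative.

Given $\Theta$, the pair $(b_0,c_0)$ is uniform, and
$$H(c_0-b_i\mid\Theta)\ge H(c_0\mid\mathbf b,\Theta)\ge H(b_0,c_0\mid\Theta)-H(\mathbf b\mid\Theta)\ge(1-\epsilon)L.$$
The specification therefore makes the average of $\Delta(Z\mid\Theta=\theta)$ equal to $O(\epsilon L)$.

*Step 2: a linear distribution.* Put $S=Z+Z'$. Both $H(Z\mid\Theta)$ and $H(Z'\mid\Theta)$ lie in $[2L,(2+2\epsilon)L]$. Moreover, $H(Z,Z'\mid\Theta)\ge4L$ and $H(S\mid\Theta)\le(2+\epsilon)L$. Hence
$$I(Z;Z'\mid\Theta)\le4\epsilon L,\qquad I(Z;S\mid\Theta)\le3\epsilon L.$$

On average, conditioning on $S$ raises the first term of $\Delta$ by at most $3\epsilon L$ and does not raise the others. By Fact 1, applied for each value of $\Theta$, the average Ruzsa distance between $Z$ and $Z'$ given $(\Theta,S)$ is at most $14\epsilon L$. Since $\Delta$ and $\mathrm d$ are nonnegative, some value of $(\Theta,S)$ gives conditional variables $Z_*,Z_*'$ with
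$$\Delta(Z_*)+\mathrm d[Z_*;Z_*']=O(\epsilon L).$$

By Fact 2, there is $U$, uniform on a subspace $\mathcal H$, with $\mathrm d[Z_*;U]=O(\epsilon L)$. Take $U$ independent of $Z_*$. For any linear map $\pi$,
$$H(\pi U)-H(\pi Z_*)\le I(\pi Z_*-\pi U;\pi U)\le I(Z_*-U;U)\le2\,\mathrm d[Z_*;U].$$
The same bound holds with $U$ and $Z_*$ exchanged. Now $\Delta$ is a constant plus a fixed signed sum of entropies of linear images. It follows that $\Delta(U)=O(\epsilon L)$.

*Step 3: the operators.* Regard the $b_i,c_i$ as linear maps on $\mathcal H$. For linear maps or operators, write $\varphi\approx\psi$ if $\varphi-\psi$ has rank $O(\epsilon L)$. We use two observations.

- If $H(\varphi(U)\mid\psi(U))=O(\epsilon L)$, then $\varphi\approx\psi T$ for some linear $T$. Indeed, choose $T$ to give equality on a complement of $\ker\psi$. The error has rank $\dim\varphi(\ker\psi)$, which is this conditional entropy.
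- If $b_0T+c_0T'\approx0$, then $T\approx0$ and $T'\approx0$. This holds because the image of $(b_0,c_0)$ has codimension $O(\epsilon L)$.

The first observation gives operators with
$$b_i\approx b_0T_i,\qquad c_i\approx c_0T_i',\qquad b_i+c_i\approx(b_0+c_0)T_i''.$$
The second gives $T_i\approx T_i''\approx T_i'$. It also shows that the $T_i$ satisfy the first two kinds of equations in (9) up to $\approx$.

For a product equation, there is an operator $T$ with $c_j-b_l\approx(c_0-b_i)T$. Thus
$$c_0T_j-b_0T_l\approx c_0T-b_0T_iT.$$
The second observation gives $T\approx T_j$ and $T_l\approx T_iT\approx T_iT_j$. As $\epsilon$ is arbitrary, the system is approximately solvable. ∎

### B. Undecidability

**Theorem 3.** *There is a constant $N_0$ such that the following holds for every prime $p$. Given $N,V$ and $\mathbf F,\mathbf G$ over $\mathbb F_p$, it is undecidable whether the secure capacity of $\mathcal T(N,V,2)$ at level $r=2N-1$ equals its non-secure capacity. This remains true under either one of the following restrictions:*

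1. *$\mathrm{Rank}(\mathbf G)=1$.*
2. *$N=N_0$, so that the security level and the number of relays are fixed.*

*The same statements hold for the linear secure capacity.*

*Proof:* Take the group of Fact 3. Present it as a monoid, with generators $s_1,\dots,s_a$ closed under inversion and finitely many relations $R_j=1$. Given a word $w=s_{i_1}\cdots s_{i_{|w|}}$, we construct two systems. Each is approximately solvable exactly when $w\ne1$. Theorem 2 then gives the result.

The first system has width $1$ and unknowns $W_1,\dots,W_a$ and $T_i,T_i'$ for $i\in[3]$:
$$R_j(W)=1\ \text{ for all }j,\qquad\sum_{i=1}^3T_i\,(w(W)-1)\,T_i'=1.\tag{10}$$

The second has width $t=|w|+1$ and stores $w$ in its coefficients, by the standard linearization of a product. Let $\mathbf E_{ij}$ be the matrix units, let $\boldsymbol\Pi$ be the cyclic shift matrix, and put $\mathbf N_i=\sum_{j:\,i_j=i}\mathbf E_{j,j+1}$. With one more unknown $T$, the equations are
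$$\begin{gathered}R_j(W)=1,\qquad W_i\mathbf E_{11}=\mathbf E_{11}W_i,\qquad W_i\boldsymbol\Pi=\boldsymbol\Pi W_i\qquad\text{for all }i,j,\\T\Big(1-\sum_i\mathbf N_iW_i\Big)=1,\qquad\sum_{i=1}^3T_i(\mathbf E_{11}T\mathbf E_{t1}-\mathbf E_{11})T_i'=\mathbf E_{11}.\end{gathered}\tag{11}$$
Its normal form has a shape independent of $w$ and $p$. This shape defines $N_0$.

The matrices $\mathbf E_{11}$ and $\boldsymbol\Pi$ generate $\mathbb F_p^{t\times t}$. So the commutation equations make each $W_i$ commute with all coefficients. Then $J=\sum_i\mathbf N_iW_i=\sum_j\mathbf E_{j,j+1}W_{i_j}$ satisfies $J^t=0$. The equation for $T$ is then equivalent to $T=1+J+\dots+J^{t-1}$, which gives
$$\mathbf E_{11}T\mathbf E_{t1}=\mathbf E_{11}w(W).\tag{12}$$

**Case 1: $w=1$.** In the ring presented by either system, $w(W)=1$. Thus (10) gives $1=0$. Likewise, (11) and (12) give $\mathbf E_{11}=0$, and hence $1=\sum_j\mathbf E_{j1}\mathbf E_{11}\mathbf E_{1j}=0$.

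So there is a formal identity $1=\sum_{i=1}^c\varphi_i\delta_i\psi_i$, where each $\delta_i$ is the difference of the two sides of an equation. A substitution with errors of rank at most $\epsilon L$ gives $L\le c\epsilon L$. The system is therefore not approximately solvable.

**Case 2: $w\ne1$.** Solvable groups are amenable. So for each $\delta>0$ there is a finite subset $\Omega$ of the group, of size $\ell$, with $|\Omega s_i\setminus\Omega|\le\delta\ell$ for all $i$. Extend each partial map $\omega\mapsto\omega s_i$ to a permutation of $\Omega$. Let $W_i$ permute the $\ell$ rows of a block accordingly. These operators commute with all coefficients.

The permutation given by a word of length $c$ agrees with right multiplication by that word on all but $c\delta\ell$ points. Hence each $R_j(W)-1$ has rank $O(\delta L)$. Also, the permutation of $w$ has at most $|w|\delta\ell$ fixed points, so for small $\delta$ it has at most $2\ell/3$ cycles. Over any field, a permutation matrix minus the identity has rank $\ell$ minus the number of cycles.

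Consequently, $w(W)-1$ in (10) and $\mathbf E_{11}(w(W)-1)$ in (11) have rank at least $\lceil\ell/3\rceil$. In each system, the right side of the last equation has rank $\ell$, so it is a sum of three operators of rank at most $\lceil\ell/3\rceil$. We can therefore choose $T_i,T_i'$ to satisfy the last equation exactly, taking $T=(1-J)^{-1}$ in (11). Letting $\delta\to0$ proves approximate solvability. ∎

**Remark 1.** Some of these instances have capacity $2/\mathrm{Rank}(\mathbf F)$ although no admissible code has exactly that rate. Otherwise we could decide the word problem by searching simultaneously for such a code and for a derivation of $w=1$.

### C. Insufficiency of linear codes

**Theorem 4.** *For every prime $p$, there are $N,V$ and $\mathbf F,\mathbf G$ over $\mathbb F_p$ with $\mathrm{Rank}(\mathbf G)=1$ such that, on $\mathcal T(N,V,2)$ with $r=2N-1$,*
$$\widehat{\mathcal C}_{\rm lin}<\widehat{\mathcal C}=2/\mathrm{Rank}(\mathbf F).$$

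*Proof:* If $p$ is odd, take the Fano matroid and $p'=2$. If $p=2$, take the non-Fano matroid and $p'=3$. Write $\mathrm{rk}$ for its rank function.

Form a specification of width $1$ with a variable $x_{B,e}$ for each basis $B$ and each $e\in B$. The family $\mathcal B$ consists of the triples $\{x_{B,e}:e\in B\}$. For each set $A$ of matroid elements, bound the joint entropy of all $x_{B,e}$ with $e\in A$ by $\mathrm{rk}(A)$.

The matroid is represented by vectors $\mathbf v_e\in\mathbb F_{p'}^3$. Setting $x_{B,e}=\xi\cdot\mathbf v_e$ for a uniform $\xi\in\mathbb F_{p'}^3$ gives a linear $0$-realization over $\mathbb F_{p'}$. Proposition 1(c) gives $\widehat{\mathcal C}=2/D$.

Suppose that $\widehat{\mathcal C}_{\rm lin}=2/D$. Proposition 1(a) gives linear $\epsilon$-realizations over $\mathbb F_p$ for all $\epsilon>0$. Let $\mathcal V_e$ be the span of the linear forms in all the variables $x_{B,e}$ with the given $e$. Every set $A$ meets some basis in $\mathrm{rk}(A)$ elements. Hence (5) gives
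$$\mathrm{rk}(A)\le\frac1\ell\dim\sum_{e\in A}\mathcal V_e\le\mathrm{rk}(A)+\epsilon.$$
For small $\epsilon$, this contradicts Fact 4. ∎

## VII. Conclusion

If the security function is determined by the target function, every multi-edge tree has the cut-set capacity (1). Without that assumption, adding one layer to a branch with doubled edges makes the capacity problem undecidable over every prime field. Hence no effectively computable rational bound can be tight on all four-layer trees. Linear codes are also insufficient on these trees.

Several questions remain open. Theorem 3 concerns exact equality and does not rule out approximating the capacity. Its two restrictions are proved separately, and we do not know whether undecidability holds with a scalar security function and a fixed security level together. Finally, we have not optimized $N_0$, and it would be interesting to find the least security level at which trees become undecidable.
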